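# Minimal Markov bases with fibers of superpolynomial diameter

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

A 1-norm reducing Markov basis connects any two states of sample size $n$ in at most $n$ steps. We show that no polynomial bound holds for minimal Markov bases, even when all of them are used together. For every $a$ we construct configurations with $N$ cells and entries $0,1$, each having a fiber of $0$-$1$ vectors whose diameter under the minimum fiber Markov basis is at least $N^a$. Hence the number of steps needed to reduce the 1-norm is not polynomially bounded in the sample size and the number of cells.

## 1 Introduction

A Markov basis (Diaconis and Sturmfels (1998)) connects every fiber of a discrete exponential family, but its definition does not limit the lengths of the connecting paths. Takemura and Aoki (2005) introduced 1-norm reducing Markov bases, for which the diameter of a fiber is at most linear in the sample size. They asked when the minimum fiber Markov basis $\mathcal B_{\rm MF}$, the union of all minimal Markov bases, has this property. They also observed that every Markov basis reduces the 1-norm in $k$ steps for some $k$, and asked for the least such $k$. In their worked examples of standard models, $k=1$ suffices for $\mathcal B_{\rm MF}$.

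Later work treats particular or fixed configurations. Clarke and Kosta (2024) and Clarke, Kosta and Milner (2026) characterized distance reduction for complete intersections arising from monomial curves and graphs. Stanley and Windisch (2018) bounded the path metric of any Markov basis by a constant multiple of the 1-norm. Their constant is a maximum of fiber diameters over the Graver basis, so the dependence on the configuration is left open.

In this paper we prove that this dependence is not polynomial.

**Theorem 1** *For every $a>0$ there are arbitrarily large $N$ for which the following exist: a $0$-$1$ matrix $A$ with $N$ columns, containing the row $(1,\dots,1)$, and a fiber of $A$ which consists of $0$-$1$ vectors and has diameter at least $N^a$ with respect to $\mathcal B_{\rm MF}$.*

The sample size of this fiber is at most $N$. Every 1-norm reducing basis therefore connects it within $N$ steps, while every minimal Markov basis needs at least $N^a$ steps for some pair of states.

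The proof passes through the combinatorial abstractions of the Hirsch problem studied by Eisenbrand, Hähnle, Razborov and Rothvoß (2010) and in the Polymath 3 project (see Santos (2013)). The published lower bounds known to us for those abstractions are at most quadratic. We need superpolynomial ones, so we include a full construction. Its use of parts evolving in opposite directions goes back to the lower bound of Eisenbrand et al.

An abstract example does not by itself give a Markov basis, for three reasons. A fiber must contain all non-negative integer solutions of a linear system. A move can be used wherever it is applicable. Finally, $\mathcal B_{\rm MF}$ is determined by the configuration and cannot be chosen. We overcome these restrictions by a general realization theorem (Theorem 2), which loses only a constant factor in the exponent.

Section 2 contains definitions and upper bounds. In Section 3 we construct the abstract examples. In Section 4 we realize them in fibers and prove Theorem 1. Section 5 gives consequences and open questions.

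## 2 Preliminaries

### 2.1 Notations

We follow Takemura and Aoki (2005). A *configuration* is a non-negative integer matrix $A$ whose row space contains $(1,\dots,1)$. Its $N$ columns are indexed by *cells*. The elements of a fiber
$$\mathcal F_t=\{x\in\mathbb N^N\mid Ax=t\}$$
have a common sample size $n=|x|$. A *move* is an integer vector $z=z^+-z^-$ with $Az=0$, and $\deg z=|z^+|$. For a finite set $\mathcal B$ of moves, the graph $G_{t,\mathcal B}$ joins $x,y\in\mathcal F_t$ if $x-y\in\pm\mathcal B$. The set $\mathcal B$ is a *Markov basis* if all these graphs are connected.

The basis $\mathcal B_{\rm MF}$ consists of the moves $z$ such that $z^+$ and $z^-$ cannot be connected in their fiber by moves of degree less than $\deg z$. It is the union of all minimal Markov bases (Takemura and Aoki (2004, 2005)).

We identify $0$-$1$ vectors with sets, and write $[m]=\{1,\dots,m\}$ and $S+v=S\cup\{v\}$. The *density* of $S$ in a finite set $C$ is $|S\cap C|/|C|$. If $C$ is not mentioned, it is the ambient set.

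### 2.2 Distance reduction in $k$ steps

A Markov basis is *1-norm reducing in $k$ steps* if the 1-norm between any two distinct states of a fiber can be decreased by at most $k$ moves. Part (ii) of the next proposition is a direct application of a known bound.

**Proposition 1** *Let $\mathcal B$ be a Markov basis, and let $\mathcal F_t$ have sample size $n\ge1$.*

*(i) If $\mathcal B$ is 1-norm reducing in $k$ steps, then $G_{t,\mathcal B}$ has diameter at most $kn$.*

*(ii) The diameter of $G_{t,\mathcal B}$ is always less than $N^{1+\log_2 n}$.*

Proof. The 1-norm between two states is even and at most $2n$, which gives (i).

For (ii), divide $\mathcal F_t$ into layers according to the distance from a fixed state. For each $u\in\mathbb N^N$, the set $\{x\in\mathcal F_t\mid x\ge u\}$ is empty or a translate of a fiber. It is therefore connected and meets an interval of layers. A layered family of multisets of size $n$ on $N$ elements with this property has at most $N^{1+\log_2n}$ layers. This is the bound of Kalai and Kleitman (1992), in the form of Theorem 3.12 of Santos (2013). Q.E.D.

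### 2.3 Convex sequences

A *convex sequence* of length $T$ on a finite set $\Omega$ is a sequence $\mathcal K_1,\dots,\mathcal K_T$ of non-empty families of subsets of $\Omega$, each closed under taking subsets, such that
$$\mathcal K_s\cap\mathcal K_{s''}\subset\mathcal K_{s'}\qquad(s<s'<s'').$$
We call the indices *times*. A member of $\mathcal K_s$ is *shared* if it is empty or belongs to $\mathcal K_{s'}$ for some $s'\ne s$. The sequence is *strict* if no maximal member of any $\mathcal K_s$ is shared. When times are written as pairs, they are ordered lexicographically.

## 3 Long convex sequences

The aim of this section is the following proposition.

**Proposition 2** *For every positive integer $a$ there is a strict convex sequence on $\nu\ge2$ points of length at least $\nu^a$.*

We first construct, on a very large set, a long convex sequence whose members can always be enlarged by a set of substantial density. We then nest many copies of it, in such a way that only this density contributes to the exponential growth of the number of points.

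### 3.1 Sequences with large blocks

A *$(T,\gamma,\delta,\eta)$-system* is a convex sequence $\mathcal K_1,\dots,\mathcal K_T$ on $\Omega$ together with, for each $s$, a collection of pairwise disjoint subsets of $\Omega$ of density $\gamma$, called the *blocks of time $s$*. We require the following for every $s$ and every $S\in\mathcal K_s$.

(a) $S$ has density at most $\delta$.

(b) $S$ has density at most $\eta$ in every block of a time other than $s$.

(c) There are a block $C$ of time $s$ and a set $C'\subset C$, of density at least $1-\eta$ in $C$, such that $S\cup C'\in\mathcal K_s$.

The next lemma multiplies the length by $P$ at a cost in $\gamma$ which does not depend on $P$.

**Lemma 1** *Let $P\ge1$ and $\kappa\ge12$ be integers, and let $\gamma\le\delta\le1/(P\kappa)$. If there is a $(T,\gamma,\delta,\eta)$-system, then there is a*
$$\Big(PT,\ \frac{\gamma}{4\kappa},\ \frac{3\delta}{\kappa},\ \eta+\frac{12}{\kappa}\Big)\text{-system}.$$

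Proof. Let $D=(\Omega\times[\kappa])^P$. We write its points as $(\omega_1,\dots,\omega_P)$, with $\omega_p=(v_p,z_p)$. A *section* of $S\subset D$ is obtained by fixing some of the coordinates $\omega_p$, and its density is taken in the remaining coordinates.

*Step 1: one component.* Call $S\subset D$ *$p$-thin* if all sections with $\omega_1,\dots,\omega_p$ fixed have density at most $\delta$. Call it *$p$-spread* if all sections with $\omega_{p+1},\dots,\omega_P$ fixed have density at most $\delta$. By averaging, a $p$-thin set is $r$-thin for $r\le p$, and a $p$-spread set is $r$-spread for $r\ge p$.

Let $\mathrm{pr}_pS$ be the projection of $S$ to the first $p$ coordinates. Its density is non-increasing in $p$. Define $L_p(S)\subset\Omega$ as the set of $v$ satisfying at least one of the following conditions.

- For some $z$, the section of $\mathrm{pr}_pS$ at $\omega_p=(v,z)$ has density greater than $(p-1)\delta$.
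- The section of $S$ at $\omega_p=(v,1)$ has density greater than $\delta$.

The set $L_p(S)$ is monotone in $S$. We say that $S$ is *admissible in phase $p$* if

1. $S$ is $(p-1)$-thin and $p$-spread;
2. all sections with $\omega_1,\dots,\omega_p$ fixed and $z_p\ne1$ have density at most $\delta$;
3. $L_p(S)$ has density at most $\delta$.

For such a set, condition 3 shows that $\mathrm{pr}_pS$ has density at most $p\delta$. The part of $S$ with $z_p\ne1$ therefore has density at most $P\delta^2\le\delta/\kappa$, by condition 2. The part with $z_p=1$ has density at most $2\delta/\kappa$, by condition 3. Thus
$$|S|/|D|\le3\delta/\kappa.\tag{1}$$

A set admissible in phase $p$ is called *quiet* if $L_p(S)=\emptyset$, *active at $s$* if $L_p(S)\in\mathcal K_s$, and *passive* if it is $p$-thin. These properties are not exclusive, and all pass to subsets. A quiet set is active at every $s$. We claim the following.

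$(*)$ *If $S$ is admissible in phases $p<q$, then it is quiet in every phase $r$ with $p<r\le q$, and passive in every phase $r$ with $p\le r<q$.*

Indeed, $S$ is $r$-thin for $r<q$ and $r$-spread for $r\ge p$. Hence conditions 1 and 2 hold in all phases from $p$ to $q$. Let $r>p$. Every section of $\mathrm{pr}_rS$ at fixed $\omega_r$ lies in $\mathrm{pr}_{r-1}S$, whose density is at most $p\delta\le(r-1)\delta$. Every section of $S$ at fixed $\omega_r$ has density at most $\delta$, because $S$ is $(r-1)$-spread. So $L_r(S)=\emptyset$, and $(*)$ follows.

*Step 2: the new sequence.* The new ground set is the disjoint union of four copies $D_i$ of $D$, $i\in\mathbb Z/4\mathbb Z$. The times are the pairs $(p,s)\in[P]\times[T]$. At such a time the even components are in phase $p$, and the odd components are in phase $P+1-p$.

A set $S=\bigsqcup S_i$ has *type $i$* at $(p,s)$ if $S_i$ is active at $s$, $S_{i-1}$ is passive, and $S_{i+1},S_{i+2}$ are quiet, each in its own phase. Let $\mathcal K'_{(p,s)}$ consist of the sets having some type at $(p,s)$. This family contains $\emptyset$ and is closed under subsets.

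To check convexity, first let $S$ have type $i$ at $(p,s)$ and type $j$ at $(p,s')$. If $i=j$, it has this type at all intermediate times, by convexity of the given sequence. If $i\ne j$, then $j\in\{i+1,i+2\}$ or $i\in\{j+1,j+2\}$. In the first case $S_j$ is quiet, so $S$ has type $j$ at all times $(p,\cdot)$. The second case is symmetric.

Next let $S$ belong to the families at $(p,s)$ and $(q,s')$, where $p<q$. We apply $(*)$ to each component. At times $(r,\cdot)$ with $p<r<q$, all components are both quiet and passive, so $S$ has every type. At times $(p,\cdot)$, the odd components are quiet and the even components are passive. Moreover one even component, say $S_{i+2}$, is quiet, because $S$ has some type at $(p,s)$. Hence $S$ has type $i+1$ at all times $(p,\cdot)$. The times $(q,\cdot)$ are treated in the same way, with the parities interchanged. So the sequence is convex, and (a) follows from (1).

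*Step 3: the blocks.* Fix a time with second entry $s$ and a component $D_i$. From now on let $p$ denote the phase of this component. For each old block $C$ of time $s$, take
$$\{\omega\in D_i\mid\omega_p\in C\times\{1\}\}$$
as a block of the fixed time. These blocks are disjoint and have density $\gamma/(4\kappa)$.

For (b), let $S$ be a member at the fixed time. Consider a block in $D_i$ of another time, defined by a condition on $\omega_r$. If $r\ne p$, or if $r=p$ and $S_i$ is passive, then thinness or spreadness bounds the density of $S_i$ in this block by $\delta$. Otherwise $r=p$ and $L_p(S_i)\in\mathcal K_s$, and the density is at most $\eta+\delta$ by the old property (b). Finally, $\delta\le1/\kappa$.

For (c), let $S$ have type $i$. Choose $C'\subset C$ for $L_p(S_i)\in\mathcal K_s$ by the old property (c). Call a prefix $(\omega_1,\dots,\omega_{p-1})$ or a suffix $(\omega_{p+1},\dots,\omega_P)$ *good* if the corresponding section of $S_i$ has density at most $\delta/2$. By (1), at most a proportion $6/\kappa$ of the prefixes are not good, and the same holds for the suffixes. Put
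$$G=\{\text{good prefixes}\}\times(C'\times\{1\})\times\{\text{good suffixes}\}.$$
This set has density at least $1-\eta-12/\kappa$ in the new block.

Adding $G$ to $S_i$ raises the density of a good section by at most $\gamma/\kappa\le\delta/2$, and it leaves the other prefix and suffix sections unchanged. So condition 1 is preserved. Condition 2 is unaffected, and
$$L_p(S_i\cup G)\subset L_p(S_i)\cup C'\in\mathcal K_s.$$
Hence $S\cup G$ still has type $i$. Q.E.D.

**Lemma 2** *For all positive integers $P$ and $j$ there is a $(P^j,\gamma,\delta,1/16)$-system, for some $\delta$, with*
$$1/\gamma=192j\,(768j)^j\,P.$$

Proof. Let $\kappa=192j$. Start with $P\kappa$ points, one time, one block $\{v\}$, and $\mathcal K_1=\{\emptyset,\{v\}\}$. This is a system with $\gamma=\delta=1/(P\kappa)$ and $\eta=0$. Apply Lemma 1 $j$ times. The inequalities $\gamma\le\delta\le1/(P\kappa)$ persist throughout. Q.E.D.

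### 3.2 Nesting

In the next lemma the size of $\Omega$ enters only through the constant $c$.

**Lemma 3** *Suppose that there is a $(T,\gamma,\delta,1/16)$-system, where $1/\gamma$ is an integer, and let $w=\lceil15\ln(96T/\gamma^2)\rceil$. Then there is a constant $c$ such that, for every $H\ge1$, there is a strict convex sequence of length $T^H$ on at most $cH(w/\gamma)^H$ points.*

Proof. Let the system be $(\mathcal K_s)$ on $\Omega$. Regard blocks of different times as distinct, so that there are at most $M=T/\gamma$ blocks. Put $\theta=e^{-w/15}$ and $Q=T2^{|\Omega|}$. Then $6M\theta\le\gamma/16$. Choose a multiple $\nu_0=O(H)$ of $|\Omega|$ such that
$$Q(M+Q^H)\exp(-2\theta^2\nu_0/w)<1,\tag{2}$$
and let $\nu_h=\nu_0(w/\gamma)^h$. We prove the following statement by induction on $h\le H$.

$(\mathrm I_h)$ *Let $|V|=\nu_h$, and let $\mathcal Z$ be a family of at most $Q^{H-h}$ subsets of $V$, each of density at most $\gamma/16$. There is a convex sequence $(\mathcal J_t)$ of length $T^h$ on $V$ such that, for every shared $S\in\mathcal J_t$ and every $Z\in\mathcal Z$, some $v\notin S\cup Z$ satisfies $S+v\in\mathcal J_t$.*

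The lemma is $(\mathrm I_H)$ with $\mathcal Z=\{\emptyset\}$. For $h=0$, take the sets of size at most one.

*Random labels.* Let $h\ge1$. Identify $V$ with $\Omega\times[\nu_h/|\Omega|]$, and write $\widehat X\subset V$ for the inverse image of $X\subset\Omega$. Let $V'$ be a set of size $\nu_{h-1}$. Then $|\widehat C|=w|V'|$ for each block $C$. For each block $C$, label the points of $\widehat C$ by elements of $V'$, all choices being uniform and independent. The points with label $v$ form the *class* $(C,v)$.

For a fixed $Y\subset\widehat C$, let $Y_v$ be the number of its points in the class $(C,v)$. If $|Y|\le|\widehat C|/16$, then
$$\mathbb E(Y_v-w/4)^+\le\mathbb E\,2^{Y_v-w/4}\le e^{w/16}2^{-w/4}\le\theta.$$
If $|Y|\ge7|\widehat C|/8$, then Chernoff's bound gives $\Pr(Y_v<w/2)\le e^{-9w/128}\le\theta$. In these two cases consider, respectively, the inequalities
$$\sum_v(Y_v-w/4)^+\le2\theta|V'|,\tag{3}$$
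$$\#\{v\mid Y_v<w/2\}\le2\theta|V'|.\tag{4}$$
Each left side depends on at most $w|V'|$ labels, and changes by at most one when one label changes. By the bounded differences inequality (McDiarmid (1989)), each inequality fails with probability at most $\exp(-2\theta^2|V'|/w)$.

There are at most $Q$ pairs $(s,X)$ with $X\in\mathcal K_s$. For each of them fix $C'\subset C$ as in (c), and put $X^*=X\cup C'\in\mathcal K_s$. We require

- (3) for $Y=\widehat{X^*}\cap\widehat C_1$, for every block $C_1$ of a time other than $s$;
- (4) for $Y=\widehat{C'}\setminus Z$ in $\widehat C$, for every $Z\in\mathcal Z$.

These sets have the stated sizes, by (b), (c) and the density bound on $Z$. By (2) we can fix labels satisfying all the requirements.

*Forbidden labels.* Fix $(s,X)$. Call a point of $\widehat{X^*}$ *blocked* if it lies in a class, of a block of a time other than $s$, which contains at least $w/2$ points of $\widehat{X^*}$. Since $y\le2(y-w/4)$ for $y\ge w/2$, inequality (3) shows that at most $4M\theta|V'|$ points are blocked.

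For $Z\in\mathcal Z$, let $Z'(s,X,Z)$ be the set of labels $v$ such that the class $(C,v)$ contains a blocked point or contains fewer than $w/2$ points of $\widehat{C'}\setminus Z$. Its density in $V'$ is at most $4M\theta+2\theta\le\gamma/16$. There are at most $Q^{H-h+1}$ such sets. Apply $(\mathrm I_{h-1})$ to them, and call the resulting sequence $(\mathcal J'_t)$.

*The sequence.* A set $S\subset V$ *fills* a class if it contains at least $w/2$ of its points. Let $\Lambda(S)\subset V'$ be the set of labels of the classes filled by $S$. Define $\mathcal J_{(s,t)}$ as the family of sets $S$ such that

- the projection of $S$ to $\Omega$ belongs to $\mathcal K_s$;
- $S$ fills no class of a block of a time other than $s$;
- $\Lambda(S)\in\mathcal J'_t$.

These families contain $\emptyset$ and are closed under subsets. A set occurring for two different values of $s$ fills no class at all. Convexity therefore follows from that of $(\mathcal K_s)$ and $(\mathcal J'_t)$. For the same reason, if $S\in\mathcal J_{(s,t)}$ is shared, then so is $\Lambda(S)\in\mathcal J'_t$.

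Let $S\in\mathcal J_{(s,t)}$ be shared, let $X$ be its projection, and let $Z\in\mathcal Z$. By induction there is $v\notin\Lambda(S)\cup Z'(s,X,Z)$ with $\Lambda(S)+v\in\mathcal J'_t$. The class $(C,v)$ is not filled by $S$, so it contains a point $e\in\widehat{C'}\setminus(Z\cup S)$, and $e$ is not blocked. Since $S+e\subset\widehat{X^*}$, the set $S+e$ satisfies the first two conditions. Since the blocks of time $s$ are disjoint, $\Lambda(S+e)\subset\Lambda(S)+v$. Hence $S+e\in\mathcal J_{(s,t)}$. Q.E.D.

Proof of Proposition 2. Take $j=3a$ in Lemma 2. As $P\to\infty$ we have $w/\gamma=O(P\log P)$, so we can fix $P\ge2$ with $w/\gamma\le P^2$. For large $H$, Lemma 3 gives a strict convex sequence of length $P^{3aH}$ on at most $P^{3H}$ points. Q.E.D.

## 4 Realization in a fiber

In this section we prove the following theorem, which applies to any strict convex sequence.

**Theorem 2** *Suppose that there is a strict convex sequence of length $P$ on $\nu\ge2$ points. Then there is a constant $c$ with the following property. For every $h\ge1$ there is a $0$-$1$ configuration with at most $c\,\nu^{9h}$ cells, containing the row $(1,\dots,1)$, which has a fiber of $0$-$1$ vectors of diameter at least $P^h$ with respect to $\mathcal B_{\rm MF}$.*

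### 4.1 Marked sets

We first distinguish one point in each set, in a way compatible with intersections.

**Lemma 4** *Under the assumption of Theorem 2, let $m=\nu^2$. Then $P<2^m$, and there are non-empty collections $\mathcal M_1,\dots,\mathcal M_P$ of pairs $(U,c)$, where $U\subset[m]$ and $c\in[m]\setminus U$, with the following property. Suppose that*
$$(U,c)\in\mathcal M_p,\qquad(U',c')\in\mathcal M_q,\qquad p\le r\le q,\qquad(p,c)\ne(q,c').$$
*Then some $(U'',c'')\in\mathcal M_r$ satisfies $(U+c)\cap(U'+c')\subset U''$.*

Proof. Let $(\mathcal K_p)$ be the sequence, on the set $\mathbb Z/\nu\mathbb Z$. Maximal members at different times are distinct and non-empty, so $P<2^\nu$.

Identify $[m]$ with $(\mathbb Z/\nu\mathbb Z)^2$. Take a maximal $S\in\mathcal K_p$ and a function $\lambda:S\to\mathbb Z/\nu\mathbb Z$ whose values add up to an element $v$ of $S$. Put into $\mathcal M_p$ the pair $(U,c)$ for which $U+c$ is the graph of $\lambda$ and $c=(v,\lambda(v))$. The graph determines $c$.

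Given two pairs as in the statement, the intersection of their graphs is the graph of a function on some set $W$. If $p<q$, then $W$ is a shared member of $\mathcal K_r$. If $p=q$, the two graphs differ, so $W$ is a proper subset of the domain of one of them. In both cases there are a maximal $S''\in\mathcal K_r$ containing $W$ and a point $v\in S''\setminus W$. Extend the function from $W$ to $S''$, choosing its value at $v$ so that the sum is $v$. This gives the required pair. Q.E.D.

### 4.2 Ladders

Let $F$ be the set of all non-negative integer solutions of a system $By=b$, with variables indexed by a set $E$. Assume that $B$ and $b$ have entries in $\{0,\pm1\}$, and that $F$ consists of $0$-$1$ vectors of a common size $d$.

Let $\Phi$ be a matrix with entries in $\{0,\pm1\}$. Suppose that its distinct values on $F$ are listed as $\alpha_0,\dots,\alpha_\ell$, where $\ell\ge1$, $\alpha_0=0$, and $\alpha_\ell$ is a $0$-$1$ vector. If $\Phi x=\alpha_i$, we say that $x$ has *height* $i$. For $u\subset E$ put
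$$F(u)=\{x\in F\mid x\supset u\}.$$
We call these data a *ladder of length $\ell$* if the following holds for all $u$ and $i$.

(L) If $F(u)$ has a member of height at most $i$ and a member of height greater than $i$, then it has members $x,y$ of heights $i$ and $i+1$. If in addition two members of $F(u)$ differ in height by at least two, then $x,y$ can be chosen with $x\cap y\ne u$.

**Lemma 5** *Given the collections of Lemma 4, there is a constant $R\ge1$ with the following property. From any ladder with parameters $E,d,\ell$ one obtains a ladder with*
$$\ell'=P\ell,\qquad d'=m^2d+1,\qquad|E'|\le6m^3|E|+Rd'.$$

Proof. Since $P<2^m$, a Gray code provides distinct vectors $g_0=0,g_1,\dots,g_P\in\{0,1\}^m$ such that each $\Delta_p=g_p-g_{p-1}$ is plus or minus a unit vector.

*Words and states.* A *letter* consists of a bit and a *weight*, where the weight is $0$ or plus or minus a unit vector of $\mathbb Z^m$. There are at most $6m$ letters. A *word* is a sequence of $m$ letters, and it is *idle* if its weights add up to zero.

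Let $\beta_p$ be the word with bits $g_p$ and weights $\Delta_p,0,\dots,0$. The words $\beta_p$ are distinct. Each of them can be made idle by changing the letter in any one prescribed position.

A *control* $\sigma$ consists of a phase $p\in[P]$, a pair $(U,c)\in\mathcal M_p$, and an idle word for each $v\in U$. We assign the word $\beta_p$ to $c$ and call $c$ the *mark*. Let $R$ be the number of controls.

A *slot* is a triple $(v,r,\lambda)$, where $v,r\in[m]$ and $\lambda$ is a letter. Its *row* is $v$. A control *uses* this slot if $v\in U+c$ and $\lambda$ is the $r$th letter of the word of $v$.

The set $E'$ consists of a copy of $E$ for each slot, and of $1+(m-|U|-1)md$ *private* cells for each control. To form a member of $F'$, choose a control and a member $x_v\in F$ for each $v\in U+c$. Take all private cells of the control, and take the copy of $x_v$ in every used slot of row $v$. This set has size $m^2d+1$, and the bound on $|E'|$ follows.

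*The equations.* We require all private cells of a control $\sigma$ to have the same value $y_\sigma$, and we require $\sum_\sigma y_\sigma=1$. Writing $y_{v,r,\lambda}\in\mathbb N^E$ for the vector in a slot, we also require
$$By_{v,r,\lambda}=\Big(\sum_{\sigma\text{ uses }(v,r,\lambda)}y_\sigma\Big)b,\qquad\sum_\lambda y_{v,r,\lambda}=\sum_\lambda y_{v,1,\lambda}.$$
All coefficients are $0$ or $\pm1$.

A non-negative integer solution selects exactly one control. Each used slot then contains a member of $F$. Each unused slot contains $0$, because $F$ is finite and non-empty and so $By=0$ has no other non-negative integer solution. The last equations say that the used slots of a row have the same content. Thus the solution set is exactly $F'$.

*The heights.* For the copy of $e\in E$ in a slot whose letter has weight $z$, let the column of $\Phi'$ be $z\otimes\Phi_e$, where $\Phi_e$ is the column of $\Phi$ at $e$. For one private cell of each control of phase $p$, let the column be $g_{p-1}\otimes\alpha_\ell$. All other columns are zero. The entries of $\Phi'$ are $0$ or $\pm1$.

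Idle words contribute nothing. So if $x_c$ has height $i$, the value of $\Phi'$ is
$$g_{p-1}\otimes\alpha_\ell+\Delta_p\otimes\alpha_i.\tag{5}$$
For $i=0$ and $i=\ell$ we get $g_{p-1}\otimes\alpha_\ell$ and $g_p\otimes\alpha_\ell$. For $0<i<\ell$, exactly one of the $m$ parts of (5) differs from both $0$ and $\alpha_\ell$. Such a value determines the edge $\{g_{p-1},g_p\}$ of the cube, and hence $p$ and $i$.

We can therefore list the values of $\Phi'$ so that (5) has height $(p-1)\ell+i$. The first value is $0$, and the last is the $0$-$1$ vector $g_P\otimes\alpha_\ell$.

*Property (L).* Let $u\subset E'$ with $F'(u)\ne\emptyset$.

Suppose first that all members of $F'(u)$ have the same phase $p$ and the same mark $c$. Let $u_c\subset E$ be the set of cells having a copy in row $c$ of $u$. Every member of $F'(u)$ has $x_c\in F(u_c)$. Conversely, in a fixed member of $F'(u)$ we may replace $x_c$ by any element of $F(u_c)$. So (L) for $F'(u)$ follows from (L) for $F(u_c)$, since a common cell outside $u_c$ gives a common cell outside $u$.

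Otherwise there are $X,Y\in F'(u)$ whose phases $p\le q$ are the least and the greatest occurring in $F'(u)$, and whose marks satisfy $(p,c)\ne(q,c')$. Their controls differ, so $u$ contains no private cell.

In each row $v$, the slots met by $u$ agree with some idle word. This is clear unless $v=c=c'$. In that case $p\ne q$, so $u$ avoids a position where $\beta_p$ and $\beta_q$ differ, and we change the letter of $\beta_p$ in that position.

Let $p\le r\le q$. By Lemma 4 there is $(U'',c'')\in\mathcal M_r$ such that $U''$ contains all rows met by $u$. Give these rows the idle words just found and the contents they have in $X$. Fill the other rows of $U''$ arbitrarily. Every choice of $x_{c''}\in F$ now yields a member of $F'(u)$. These members take all heights from $(r-1)\ell$ to $r\ell$, and they have a common private cell, which is not in $u$. This proves (L). Q.E.D.

### 4.3 The minimum fiber Markov basis

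In a ladder, a move of $\mathcal B_{\rm MF}$ may still change the height by a large amount. We prevent this by coupling two copies.

**Lemma 6** *Given a ladder of length $\ell$ on $E$, there is a $0$-$1$ configuration with $4|E|$ cells, containing the row $(1,\dots,1)$, which has a fiber of $0$-$1$ vectors of diameter at least $\ell$ with respect to $\mathcal B_{\rm MF}$.*

Proof. On two disjoint copies of $E$, let
$$F^*=\{(x,y)\in F\times F\mid\Phi x=\Phi y\}.$$
The height of $(x,y)$ is the common height of $x$ and $y$.

Let $X,Y\in F^*$ differ in height by at least two, and let $u=X\cap Y=(u_1,u_2)$. Call two members of $F^*(u)$ *linked* if they have a common cell outside $u$. We claim that $X$ and $Y$ are joined by a chain of linked members.

Each of $F(u_1)$ and $F(u_2)$ has at least two members, so $|u_1|,|u_2|<d$. Hence two members $(x,y)$ and $(x',y')$ of $F^*(u)$ of the same height are both linked to $(x,y')\in F^*(u)$.

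Now let $i$ and $i+1$ lie in the closed interval between the heights of $X$ and $Y$. By (L) there are $x,x'\in F(u_1)$ of heights $i,i+1$ with $x\cap x'\ne u_1$. There are also $y,y'\in F(u_2)$ of heights $i,i+1$. Then $(x,y)$ and $(x',y')$ are linked. This proves the claim.

Subtract $u$ from every member of the chain. We obtain a path from $(X-Y)^+$ to $(X-Y)^-$ in their fiber, and each of its steps has degree less than $2d-|u|=\deg(X-Y)$. Thus $X-Y$ is replaceable by moves of lower degree.

It remains to obtain a $0$-$1$ matrix. The set $F^*$ is defined by equations of the form
$$\sum_{e\in I}y_e-\sum_{e\in J}y_e=\tau,\qquad I\cap J=\emptyset.$$
Introduce a second variable $\bar y_e$ for each of the $2|E|$ cells, and impose
$$\sum_e\bar y_e=2d,\qquad y_e+\sum_{e'\ne e}\bar y_{e'}=2d\quad\text{for each }e,\qquad\sum_e(y_e+\bar y_e)=4d.$$
These equations force $\bar y=y$. Replace each original equation by
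$$\sum_{e\in I}y_e+\sum_{e\notin J}\bar y_e=\tau+2d.$$
The resulting matrix has the required form, and its fiber is $\{(X,X)\mid X\in F^*\}$.

Duplicating the cells doubles all degrees, so the argument above still applies. Hence a move of $\mathcal B_{\rm MF}$ changes the height by at most one in this fiber. The heights $0$ and $\ell$ both occur, so the diameter is at least $\ell$. Q.E.D.

Proof of Theorem 2. The equation $y_1+y_2=1$, with $\Phi y=y_2$, defines a ladder of length one. Apply Lemma 5 $h$ times. By induction, the resulting ladder has length $P^h$ and satisfies
$$d\le(8m^3)^h,\qquad|E|\le2R(8m^3)^h.$$
Since $8m^3=8\nu^6\le\nu^9$, Lemma 6 gives the theorem with $c=8R$. Q.E.D.

Proof of Theorem 1. We may assume that $a$ is an integer. By Proposition 2, choose a strict convex sequence with $P\ge\nu^{10a}$. For large $h$, the configuration of Theorem 2 has $N\le\nu^{10h}$ cells and a fiber of diameter at least $P^h\ge N^a$. This fiber has at most $2^N$ elements, so $N\to\infty$ as $h\to\infty$. Q.E.D.

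## 5 Consequences and some discussion

### 5.1 Consequences

**Proposition 3** *For the configurations and fibers of Theorem 1, let $\mathcal B$ be $\mathcal B_{\rm MF}$ or any minimal Markov basis.*

*(i) If $\mathcal B$ is 1-norm reducing in $k$ steps, then $k\ge N^{a-1}$.*

*(ii) Consider any Markov chain on the fiber whose transitions add integer multiples of single moves of $\mathcal B$, and any target distribution. For some initial state, the law of the chain after $s$ steps is at total variation distance at least $1/2$ from the target, for any given $s<N^a/2$.*

Proof. We have $\mathcal B\subset\mathcal B_{\rm MF}$ and $n\le N$, so (i) follows from Proposition 1.

For (ii), the states are $0$-$1$ vectors, so only the multiples $0,\pm1$ can occur. Start the chain at two states whose distance is at least $N^a$. After $s$ steps the two laws have disjoint supports. One of them is therefore at distance at least $1/2$ from the target. Q.E.D.

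**Example 1** Let $A=(1,\dots,1)$. The minimal Markov basis $\{e_i-e_{i+1}\}$ gives diameter $n(N-1)$, whereas $\mathcal B_{\rm MF}=\{e_i-e_j\mid i\ne j\}$ gives diameter $n$. Here the long paths come from a poor choice among the minimal bases. In Theorem 1 they come from the configuration itself, and they can be shortened only by adding moves that belong to no minimal Markov basis.

### 5.2 Some discussion

Theorem 1 and Proposition 1 show that the largest fiber diameter is superpolynomial, and at most quasi-polynomial, in $n$ and $N$. We have not determined its order. The constants in Lemma 3 and Theorem 2 are very large, so our examples are far beyond the sizes met in practice.

The configurations are built for the purpose of the proof. We do not claim that the same behavior occurs in hierarchical models for contingency tables, and our results give no lower bound for edge graphs of polytopes.

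We also have no bound, independent of $N$, on the degrees of the moves in our examples. It remains open whether Markov bases of bounded degree, and in particular of degree two, always give fibers of polynomial diameter. The same question can be asked for normal configurations.
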